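# Penalized Regression With Incomplete Features Under a Latent Factor Model: Dimension Limits and Oracle Properties

Claude

*Autonomous unpublished manuscript*

**Abstract:** In multi-platform studies, an outcome is regressed on many features, some of which are missing at random. Wong, Zeng, and Lin (2023) joined the regression to a Gaussian factor model for the features. They showed that the penalized likelihood has a consistent local maximizer when the number of features is $p=O(n^\kappa)$, with $\kappa<1/5$. We study the same estimator, assuming strong factors within every data type, a nonvanishing probability of complete cases, suitable tuning, and regularity conditions that cover linear and logistic regression. For arbitrary missing-data patterns, we prove selection consistency and featurewise estimation consistency for $p$ up to $n$ divided by a power of $\log n$. We give an example with $p=11n$ in which no local maximizer has both properties. If each data type is either missing or almost fully observed, and the regression is sufficiently sparse, then $\log p$ may grow as a small power of $n$. Under further restrictions on the dimension and the penalty, the loadings converge at the optimal rate $(p/n)^{1/2}$ instead of $p/n^{1/2}$, and the regression estimator is asymptotically normal and efficient.

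*Key words and phrases:* Adaptive lasso, Factor models, Missing at random, Multi-modality data, Oracle property, Parameter expansion

## 1. Introduction

Genomic studies routinely record thousands of features of several types on a few hundred subjects. Expensive assays are often run on a subsample only, and that subsample may be chosen according to the outcome. A likelihood analysis accounts for such selection, provided that it includes a model for the features.

Wong, Zeng, and Lin (2023), hereafter WZL, used a factor model for this purpose and placed an adaptive lasso penalty (Zou, 2006) on the regression coefficients. Their main theorem allows $p=O(n^\kappa)$ features, with $\kappa<1/5$. It gives a local maximizer that removes the irrelevant features and estimates most parameters at the rate $(p/n)^{1/2}$. The components of the loadings along the true loading space are bounded only at the rate $p/n^{1/2}$. WZL left open whether these rates can be improved and whether the oracle property holds. Their theorem also excludes the case $p>n$, which arises in their application.

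Related work falls into two groups. The first concerns regression with blockwise missing covariates. Zhang, Tang, and Qu (2020) used imputed factors, Xue and Qu (2021) obtained selection consistency in exponential dimension from imputed estimating equations, and Xue, Ma, and Li (2021) constructed debiased estimators for linear regression. The second group concerns the factor model itself. Bai and Li (2012) analyzed maximum likelihood with complete data, and Cui and Xu (2026) studied marginal maximum likelihood for high-dimensional latent variable models. Xiong and Pelger (2023) and Su and Wang (2025) treated general missing-data patterns. Huang and Gu (2026) derived rowwise expansions under uniform sampling, and Ouyang, Cui, and Tang (2026) aligned estimators across incomplete sources. To our knowledge, none of these results covers the joint likelihood of WZL, in which the outcome model and the factor model do not separate.

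We show that the dimension relevant to this likelihood is a number $d\le p$. It counts the relevant features, together with the features whose missing-data pattern is left unrestricted. We assume that the factors are strong within each type, that complete cases have nonvanishing probability, and that the outcome model and the tuning satisfy the conditions of Section 3. If $d\ll n$, up to a power of $\log(np)$, then a local maximizer is selection consistent and featurewise consistent. An example shows that this can fail when $d$ is of order $n$. If $d\ll n^{1/2}$ in the same sense, and the penalty on the relevant features is negligible, then both questions of WZL have affirmative answers.

Our proof borrows three devices. We enlarge the model by parameter expansion (Liu, Rubin, and Wu, 1998). We remove the resulting indeterminacy by a quadratic penalty, as in Wang (2022). We then verify the optimality conditions at an oracle estimator, as in Fan and Lv (2011) and WZL. The main new step is a bound on the derivatives of the observed-data likelihood that is Euclidean on $O(d)$ features and uniform over the others.

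Section 2 sets out the model. Section 3 contains the main theorem, and Section 4 examines its sharpness. Section 5 lists what remains open. All proofs are in the Appendix.

## 2. Model, likelihood, and estimator

Let $Y$ be an outcome, $X\in\mathbb R^q$ be fully observed covariates, and $S\in\mathbb R^p$ consist of $K$ types of features. The model is

$$
Y\mid(X,S)\sim f(\cdot\,;\alpha^{T}X+\beta^{T}S,\xi),\qquad S=\Gamma X+\Psi U+\epsilon .
$$

Here $X$, $U$, and $\epsilon$ are independent, and $\epsilon\sim N(0,\Sigma)$ with $\Sigma=\mathrm{diag}(\sigma_j^2)$. The vector $U=(U^{(0)},\dots,U^{(K)})$ is standard normal, with blocks of dimensions $r_0,\dots,r_K$ and total dimension $r\ge1$. A feature of type $k$ loads only on $U^{(0)}$ and $U^{(k)}$. We assume that $K\ge2$ or $r_1=0$, because otherwise the common and type-specific factors cannot be distinguished. The numbers $q$, $r$, $K$, and $\dim\xi$ are fixed, and $p\to\infty$ with $n$.

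As in WZL, the model is identified through *anchor blocks*. These are the loadings of the first $r_0$ features of type 1 on $U^{(0)}$, and those of the first $r_k$ features of type $k$ on $U^{(k)}$. Each anchor block is lower triangular with a positive diagonal. Write $\Lambda=(\Gamma,\Psi)$, with rows $\Lambda_j^T=(\gamma_j^T,\psi_j^T)$.

Let $\mathcal O$ be the set of features observed on a subject, and $\bar{\mathcal O}$ be the set of features that are always observed. We assume that $\mathcal O$ is independent of $S$ given $(Y,X,S_{\bar{\mathcal O}})$. For $n$ independent subjects and $\theta=(\alpha,\beta,\xi,\Lambda,\Sigma)$, the log-likelihood is

$$
\ell_n(\theta)=\sum_{i=1}^n\log\int f(Y_i;\alpha^TX_i+\beta^TS_i,\xi)\,\phi(S_i;\Gamma X_i,\Psi\Psi^T+\Sigma)\,\mathrm dS_{i,\mathcal O_i^c},
$$

where $\phi$ denotes a normal density. The estimator is a local maximizer of

$$
p\ell_n(\theta)=\ell_n(\theta)-n\lambda_n\sum_{j=1}^p w_j|\beta_j| .
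$$

The weights $w_j\ge0$ may depend on the data.

## 3. Asymptotic properties

A subscript zero marks a true value. Let $\mathcal S$ be the support of $\beta_0$, $s=|\mathcal S|$, and $\mathcal N=\mathcal S^c$. We write $|\cdot|$, $\|\cdot\|_F$, and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius, and operator norms. The letter $C$ denotes a generic positive constant that does not depend on $n$.

For a feature $j$ of type $k$, let $\tilde\psi_{0j}$ contain its true loadings on $(U^{(0)},U^{(k)})$. A set $F$ of features of type $k$ is *informative* if $\sum_{j\in F}\tilde\psi_{0j}\tilde\psi_{0j}^T\succeq C^{-1}pI$. We use the following conditions.

**(C1)** We have $|X|\le C$, $\mathrm E(XX^T)\succeq C^{-1}I$, and $\mathrm E(\alpha_0^TX+\beta_0^TS)^2\le C$. The sub-Gaussian norm of $Y$ is at most $C$.

**(C2)** Neither $f$ nor $\xi_0$ depends on $n$. For $\xi$ near $\xi_0$, the density $f(y;\eta,\xi)$ is positive and bounded, and

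$$
u(y;m,v,\xi)=\log\int f(y;m+v^{1/2}z,\xi)\,\phi(z;0,1)\,\mathrm dz
$$

is three times continuously differentiable in $(m,v,\xi)$ on $v\ge0$. For $v$ in bounded sets, each partial derivative of order one, two, or three that involves $k$ differentiations in $m$ is bounded by $C(1+|y|+|m|)^{(2-k)_+}$. The first two derivatives of $f$ in $(\eta,\xi)$ integrate to zero. The Fisher information of $f$ for $(\eta,\xi)$ at $\xi_0$ is positive definite and continuous in $\eta$.

**(C3)** For all $j$, $|\Lambda_{0j}|\le C$ and $C^{-1}\le\sigma_{0j}^2\le C$. The diagonal entries of the true anchor blocks are at least $C^{-1}$. For each $k$, the set of all features of type $k$ is informative.

**(C4)** Almost surely, $P(\mathcal O=\{1,\dots,p\}\mid Y,X,S_{\bar{\mathcal O}})\ge C^{-1}$. There is a nonrandom set $\mathcal F$ such that, with probability at least $1-(np)^{-5}$, the observed features of each type that lie outside $\mathcal F$ form an empty set or an informative set.

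**(C5)** Let $d=\min(p,|\mathcal F|+s+1)$. Then $e_n=d\{\log(np)\}^a/n\to0$, where $a$ is a sufficiently large numerical constant.

**(C6)** Let $\pi_n=\lambda_n|w_{\mathcal S}|$. Then $\pi_n=O_p\{(d/n)^{1/2}\}$ and, in probability,

$$
\frac{\lambda_n\min_{j\in\mathcal N}w_j}{(\log p/n)^{1/2}+\pi_n+e_n}\to\infty .
$$

**Remark 1.** Condition (C2) holds for normal linear regression, where $u=-\frac12\log\{2\pi(v+\xi)\}-(y-m)^2/\{2(v+\xi)\}$. It also holds for logistic regression. There $|\partial_\eta^kf|\le C_kf$ and $\partial_ve^u=\frac12\partial_m^2e^u$, so every derivative of $u$ is bounded.

**Remark 2.** The second part of (C4) holds for every missing-data pattern if $\mathcal F$ contains all features. Then $d=p$, and (C5) allows $p=O(n^\kappa)$ for any $\kappa<1$.

Now suppose that each type is either wholly missing or lacks at most $cp$ entries, for a small constant $c$. By (C3), we may take $\mathcal F=\emptyset$. Then $d\le s+1$, and (C5) allows $\log p$ to be a small power of $n$ whenever $s=O(n^\kappa)$ with $\kappa<1$. If a small panel of features is measured on everyone and the rest on a subsample, we may take $\mathcal F$ to be the panel.

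Let $H$ be the projection onto the column space of $\Sigma_0^{-1/2}\Psi_0$, and let $\nu=(\alpha^T,\beta_{\mathcal S}^T,\xi^T)^T$. For a vector $c$, the Cramér–Rao bound for $c^T\nu$ when $\beta_{\mathcal N}=0$ is known is

$$
\mathcal V_n(c)=\sup\{(c^Tg_\nu)^2:\ \mathrm E\,\dot\ell[g]^2\le1\}.
$$

Here $g$ ranges over the parameter directions of that model, $g_\nu$ is the $\nu$-component of $g$, and $\dot\ell[g]$ is the observed-data score of one subject in the direction $g$.

**Theorem 1.** *Under (C1)–(C6), there is an estimator $\hat\theta$ that is a local maximizer of $p\ell_n$ with probability tending to one and has the following properties.*

1. *With the expectation taken over an independent copy of $(X,S)$,*
$$
\big[\mathrm E\{(\hat\alpha-\alpha_0)^TX+(\hat\beta-\beta_0)^TS\}^2\big]^{1/2}+|\hat\beta-\beta_0|+|\hat\xi-\xi_0|=O_p\big[\{(s+1)/n\}^{1/2}+\pi_n+e_n\big].
$$

2. *The factor model satisfies*
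$$
\|(I-H)\Sigma_0^{-1/2}(\hat\Lambda-\Lambda_0)\|_F+\|\hat\Sigma-\Sigma_0\|_F=O_p\{(p/n)^{1/2}\},
$$
$$
\|H\Sigma_0^{-1/2}(\hat\Lambda-\Lambda_0)\|_F=O_p\{p^{1/2}(n^{-1/2}+\pi_n+e_n)\}.
$$

3. *Uniformly over the features,*
$$
\max_j\big(|\hat\beta_j-\beta_{0j}|+|\hat\Lambda_j-\Lambda_{0j}|+|\hat\sigma_j^2-\sigma_{0j}^2|\big)=O_p\{(\log p/n)^{1/2}+\pi_n+e_n\}.
$$

4. *$P(\hat\beta_{\mathcal N}=0)\to1$.*

5. *If $\pi_n+e_n=o_p(n^{-1/2})$, then for any nonrandom vectors $c_n\ne0$,*
$$
n^{1/2}\,\mathcal V_n(c_n)^{-1/2}\,c_n^T(\hat\nu-\nu_0)\to N(0,1)\quad\text{in distribution.}
$$

**Remark 3.** By parts 3 and 4, the support is recovered exactly when the nonzero coefficients dominate the rate in part 3. If $\pi_n+e_n=O_p(n^{-1/2})$, the regression parameters converge at the rate $\{(s+1)/n\}^{1/2}$ in the norm of part 1, and all components of $\Lambda$ converge at the rate $(p/n)^{1/2}$. This answers the question in Remark 4 of WZL. Part 5 is the oracle property conjectured in their Discussion. For arbitrary patterns, $e_n=o(n^{-1/2})$ whenever $p=O(n^\kappa)$ with $\kappa<1/2$.

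**Remark 4.** We need no counterpart of the irrepresentable-type bound in condition (C8) of WZL. Their conditions on the weights and on $\lambda_n$, read uniformly in $j$, give $\pi_n=o_p\{(s/n)^{1/2}\}$ and $\lambda_n\min_{j\in\mathcal N}w_j\gg n^{\kappa-1/2}$. They therefore imply our (C6) with $d=p$.

The two sets of assumptions are not nested, however. Our (C1) and (C2) replace their high-level conditions on the outcome and on conditional densities. Our (C3) asks that the loading Gram matrix of each type have eigenvalues of order $p$. They ask this of the full loading matrix, and require only a constant lower bound within each type.

Condition (C6) presupposes good weights. A folded-concave penalty avoids this requirement.

**Corollary 1.** *Assume (C1)–(C5), and replace $\lambda_nw_j|\beta_j|$ by the SCAD penalty (Fan and Li, 2001) or the minimax concave penalty (Zhang, 2010), with a fixed shape parameter. Suppose that*

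$$
(\log p/n)^{1/2}+e_n\ll\lambda_n\ll\min_{j\in\mathcal S}|\beta_{0j}| .
$$

*Then Theorem 1 holds with $\pi_n=0$, and the support of $\hat\beta$ equals $\mathcal S$ with probability tending to one.*

## 4. Sharpness of the results

The power of $n$ in (C5) cannot be raised.

**Theorem 2.** *Consider the normal linear outcome model with no covariates $X$, and with $\beta_0=0$, $\xi_0=1$, $K=r_0=1$, $r_1=0$, and $\Sigma_0=I$. Let $p=11n$, with $\psi_{0j}=1$ for $j\le n$ and $\psi_{0j}=0$ otherwise. Independently of the data, let each subject be complete with probability $4/5$, and otherwise have only the last $10n$ features observed. Then (C1)–(C4) hold with $d=10n+1$. For any $\varepsilon_n\to0$ and any tuning, with probability tending to one, $p\ell_n$ has no local maximizer that satisfies*

$$
\beta=0\qquad\text{and}\qquad\max_j(|\psi_j-\psi_{0j}|+|\sigma_j^2-1|)\le\varepsilon_n .
$$

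Thus, under arbitrary patterns, parts 3 and 4 of Theorem 1 give consistency up to $p=n/\mathrm{polylog}(n)$, and consistency can fail at $p=11n$. Some restriction on the pattern is needed beyond that point.

The rate $(p/n)^{1/2}$ along the loading space cannot be improved by any estimator.

**Proposition 1.** *Assume (C3). Let $\theta_1$ be $\theta_0$ with $\Psi_0$ replaced by $\Psi_1=(1+n^{-1/2})\Psi_0$, and keep the missing-data mechanism unchanged. There is a constant $c>0$ such that every estimator $\tilde\Psi$ satisfies*

$$
\max_{t=0,1}P_{\theta_t}\{\|H\Sigma_0^{-1/2}(\tilde\Psi-\Psi_t)\|_F\ge c(p/n)^{1/2}\}\ge c .
$$

**Remark 5.** The restriction on $d$ in part 5 is also sharp in general, up to logarithmic factors. In linear regression with complete data and $w_{\mathcal S}=0$, we have $d\le s+1$. On the event in part 4, $n\hat\xi/\xi_0$ equals a $\chi^2_{n-s-q}$ variable. Part 5 therefore fails for $\xi$ unless $s=o(n^{1/2})$.

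## 5. Discussion

Under our conditions, the penalized likelihood of WZL remains valid with far more features than subjects when each observed data type determines its own factors. The difficulty in Theorem 2 comes from subjects on whom many features are observed that carry little information about the factors.

Like the theorem of WZL, our results concern a local maximizer. We do not show that it is global, or that the EM algorithm finds it. We have not optimized the exponent $a$, nor constructed adaptive weights that satisfy (C6). It is also open whether the term $e_n$ can be reduced when $s$ is small and $\mathcal F$ is large.

## Appendix: Technical details

### A.1 Notation and the expanded model

All statements are for large $n$. The symbol $L_n$ denotes a factor $C\{\log(np)\}^{a'}$, where $a'$ is a numerical constant that may change from line to line. Only finitely many such factors occur. The constant $a$ is chosen last, so that $L_n^2d/n\le e_n$ for each of them.

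After rescaling $S_j$, $\beta_j$, and $w_j$, we may assume that $\Sigma_0=I$. By (C3), the eigenvalues of $\Psi_0^T\Psi_0/p$ lie in $[C^{-1},C]$. Put $\omega_j=\sigma_j^{-2}$ and $W=(X^T,U^T)^T$. We realize the data by drawing $(X,U,\epsilon)$, then $Y$ given $(X,S)$, and then $\mathcal O$ given $(Y,X,S_{\bar{\mathcal O}})$.

Partition $r\times r$ matrices according to $U^{(0)},\dots,U^{(K)}$. Let $\mathcal A$ be the space of matrices that vanish outside the blocks $(k,k)$ and $(k,0)$, for $k=0,\dots,K$. This space is closed under products and inverses, and right multiplication by its members preserves the zero pattern of $\Psi$. Let $\mathcal G=\{(\Xi_1,\Xi_2):\Xi_1\in\mathbb R^{r\times q},\ \Xi_2\in\mathcal A\}$, and let $\mathcal P$ be the orthogonal projection onto $\mathcal G$.

In the *expanded model*, we drop the anchor constraints and let $U\mid X\sim N(BX,AA^T)$, where $A\in\mathcal A$ is lower triangular with a positive diagonal. The parameter is $\vartheta=(\alpha,\beta,\xi,B,A,\Lambda,\omega)$, and its true value $\vartheta_0$ has $B=0$ and $A=I$. The likelihood at $\vartheta$ equals the original likelihood with $(\Gamma,\Psi)$ replaced by

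$$
(\Gamma+\Psi B,\ \Psi A\Theta), \tag{A.1}
$$

where $\Theta$ is the block-diagonal orthogonal matrix that restores the anchor constraints. By (C3), near $\vartheta_0$, $\Theta$ is a smooth function of a bounded number of coordinates. Its derivative is bounded, and $\Theta=I$ at $\vartheta_0$.

For a small $\Xi\in\mathcal G$, the *transformation by $\Xi$* replaces

- $\Lambda$ by $\Lambda+\Psi\Xi$;
- $B$ by $(I+\Xi_2)^{-1}(B-\Xi_1)$;
- $A$ by the Cholesky factor of $(I+\Xi_2)^{-1}AA^T(I+\Xi_2)^{-T}$.

This Cholesky factor lies in $\mathcal A$, because it equals $(I+\Xi_2)^{-1}A$ times a block-diagonal orthogonal matrix. The transformation leaves the likelihood and $(\alpha,\beta,\xi)$ unchanged.

For a parameter direction $h$, let $\|h\|^2$ be $\mathrm E(h_\alpha^TX+h_\beta^TS)^2$ plus the sum of squares of the remaining coordinates. Note that

$$
\mathrm E(h_\alpha^TX+h_\beta^TS)^2\asymp|h_\alpha+\Gamma_0^Th_\beta|^2+|\Psi_0^Th_\beta|^2+|h_\beta|^2 . \tag{A.2}
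$$

We identify derivatives with vectors and matrices through this inner product. Let $\ell$ be the log-likelihood of one subject, and let $\dot\ell$ and $\ddot\ell$ be its first two derivatives at $\vartheta_0$. Write $\mathbb P_n$ for the sample average. Define

$$
\mathcal I[g,h]=\mathrm E\,\dot\ell[g]\dot\ell[h],\qquad
\mathcal Q[g,h]=p^{-1}\langle\mathcal P(\Psi_0^Tg_\Lambda),\mathcal P(\Psi_0^Th_\Lambda)\rangle,\qquad
\mathcal M=\mathcal I+\mathcal Q .
$$

Fix a set $\mathcal T\supset\mathcal S$ with $|\mathcal T|\le s+1$, and restrict $\beta$ to vanish outside $\mathcal T$. For a small constant $c_0$, let $J=\mathcal F\cup\mathcal T$ if $s+1\le c_0p$, and let $J$ contain all features otherwise. Then $|J|\le Cd$. Because the loadings are bounded, (C4) remains true with $J$ in place of $\mathcal F$, after enlarging $C$. All constants below are uniform in $\mathcal T$.

The *local block* $\vartheta_\circ$ consists of $(\alpha,\beta_{\mathcal T},\xi,B,A)$ and $(\Lambda_j,\omega_j)_{j\in J}$. Its dimension is at most $Cd$. For $j\notin J$, let $\vartheta_j=(\Lambda_j,\omega_j)$. We use the dual pair of norms

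$$
\|h\|_*=\max\Big(\|h_\circ\|,\ d^{1/2}\max_{j\notin J}|h_j|\Big),\qquad
\|g\|_\dagger=\|g_\circ\|+d^{-1/2}\sum_{j\notin J}|g_j| .
$$

Since $1\le d\le p$, we have $\|h\|\le(2p/d)^{1/2}\|h\|_*$.

We use two forms of Bernstein's inequality. If $T$ has mean zero and a bounded sub-exponential norm, then $|\mathbb P_nT|\le C\{(t/n)^{1/2}+t/n\}$ with probability at least $1-2e^{-t}$. Next, let $T$ be a centered $d_1\times d_2$ matrix with $\|T\|_{\rm op}\le R$, $\|\mathrm ETT^T\|_{\rm op}\le\sigma^2$, and $\|\mathrm ET^TT\|_{\rm op}\le\sigma^2$. Then $\|\mathbb P_nT\|_{\rm op}\le C\{\sigma(t/n)^{1/2}+Rt/n\}$ with probability at least $1-(d_1+d_2)e^{-t}$ (Tropp, 2012, Theorem 1.6).

### A.2 Auxiliary lemmas

The lemmas assume (C1)–(C5).

**Lemma 1.** *(a) Let $g$ and $h$ be nonrandom, with $\|g\|,\|h\|\le1$. Then $\dot\ell[h]$ has mean zero and sub-exponential norm at most $C$. Moreover, $\mathrm E\,\ddot\ell[g,h]^2\le C$ and $\mathrm E\,\ddot\ell=-\mathcal I$.*

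*(b) Let $x\in\mathbb R^p$ be a function of $\mathcal O$ with $|x|\le1$. Suppose that $x_{\bar{\mathcal O}}$ lies in a nonrandom subspace of dimension at most $r$. Then $x^T\epsilon$ has sub-Gaussian norm at most $C$.*

*Proof.* (a) Let $\ell^c$ be the log-likelihood of $(Y,S,U)$ given $X$. Then

$$
\begin{aligned}
\dot\ell^c[h]={}&(h_\alpha^TX+h_\beta^TS)\,\partial_\eta\log f+h_\xi^T\partial_\xi\log f+\epsilon^Th_\Lambda W\\
&+\tfrac12\sum_jh_{\omega_j}(1-\epsilon_j^2)+U^Th_BX+U^Th_AU-\mathrm{tr}\,h_A .
\end{aligned}
$$

By (C1), (A.2), and (C2) at $v=0$, each of these terms has a bounded sub-exponential norm. Differentiating once more gives $\mathrm E\,\ddot\ell^c[g,h]^2\le C$. Both $\dot\ell^c$ and $\ddot\ell^c+\dot\ell^c\dot\ell^{cT}$ have mean zero.

The function $f$ is bounded and its logarithmic derivatives grow polynomially, so we may differentiate under the Gaussian integral over the unobserved variables. Since the data are missing at random, we obtain the identities of Louis (1982):

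$$
\dot\ell=\mathrm E(\dot\ell^c\mid\text{observed data}),\qquad
\ddot\ell+\dot\ell\dot\ell^T=\mathrm E(\ddot\ell^c+\dot\ell^c\dot\ell^{cT}\mid\text{observed data}).
$$

Jensen's inequality gives the claims.

(b) Write $\epsilon=\epsilon'+\epsilon''$, where $\epsilon'$ is the projection of $\epsilon$ onto the span of $\beta_0$ and the coordinate vectors in $\bar{\mathcal O}$. The variables $(Y,X,S_{\bar{\mathcal O}})$ depend on $\epsilon$ only through $\epsilon'$, so $\epsilon''$ is independent of $\mathcal O$. Given $\mathcal O$, the variable $x^T\epsilon''$ is therefore centered normal with variance at most one.

The projection of $x$ onto the same span lies in a nonrandom subspace of dimension at most $r+1$. Hence $|x^T\epsilon'|$ is bounded by the length of a standard normal vector of that dimension. ∎

**Lemma 2.** *We have $C^{-1}I\preceq\mathcal M\preceq CI$.*

*Proof.* The upper bound follows from Lemma 1(a) and $\|\Psi_0\|_{\rm op}^2\le Cp$. For the lower bound, put $\kappa^2=\mathcal M[h,h]$. By the first part of (C4), $\mathcal I$ is at least $C^{-1}$ times the information in a complete observation $(Y,X,S)$. That information is the sum of an outcome part and a feature part.

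Let $\eta_0=\alpha_0^TX+\beta_0^TS$ and $\dot\eta=h_\alpha^TX+h_\beta^TS$. By (C2), for each fixed $t$, the outcome part is at least a positive constant times $\mathrm E\{(\dot\eta^2+|h_\xi|^2)1(|\eta_0|\le t)\}$. We have $\mathrm E\dot\eta^4\le C(\mathrm E\dot\eta^2)^2$ and $P(|\eta_0|>t)\le C/t^2$. Taking $t$ large and using the Cauchy–Schwarz inequality gives $\mathrm E\dot\eta^2+|h_\xi|^2\le C\kappa^2$.

Let $\Omega=\Psi_0\Psi_0^T+I$ and $D=-\mathrm{diag}(h_\omega)$. The feature part equals

$$
\mathrm E|\Omega^{-1/2}(h_\Gamma+\Psi_0h_B)X|^2+\tfrac12\|\Omega^{-1/2}(\dot\Psi\Psi_0^T+\Psi_0\dot\Psi^T+D)\Omega^{-1/2}\|_F^2,
$$

where $\dot\Psi=h_\Psi+\Psi_0h_A$. Write $h_\Lambda=h^\perp+\Psi_0\Xi$, with $h^\perp=(I-H)h_\Lambda$ and $\Xi=(\Xi_1,\Xi_2)$. The matrix $\Omega^{-1/2}$ acts as the identity on the range of $I-H$, and $\Omega^{-1/2}\Psi_0$ has singular values in $[1/2,1]$. The first term thus gives

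$$
\|h^\perp_\Gamma\|_F+\|\Xi_1+h_B\|_F\le C\kappa .
$$

Multiplying the matrix in the second term by $I-H$ on both sides gives $\|(I-H)D(I-H)\|_F\le C\kappa$. Since $H_{jj}\le C/p$,

$$
\|(I-H)D(I-H)\|_F^2\ge\sum_j(1-2H_{jj})D_{jj}^2\ge|h_\omega|^2/2 .
$$

Hence $|h_\omega|\le C\kappa$, and we may remove $D$ from the second term by the triangle inequality. Splitting what remains according to $H$ and $I-H$ yields

$$
\|h_\Psi^\perp\|_F+\|(\Xi_2+h_A)+(\Xi_2+h_A)^T\|_F\le C\kappa .
$$

For $k\ge1$ and $l\notin\{0,k\}$, the block of $h_\Psi$ that links type $k$ to $U^{(l)}$ is zero. The corresponding block of $\Psi_0\Xi_2$ therefore has norm at most $C\kappa$. Type $k$ is informative, so the blocks $(0,l)$ and $(k,l)$ of $\Xi_2$ have norm at most $C\kappa p^{-1/2}$. Because $K\ge2$ or $r_1=0$, these blocks cover all entries on which members of $\mathcal A$ must vanish. Thus $\|\Xi-\mathcal P\Xi\|_F\le C\kappa p^{-1/2}$.

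The term $\mathcal Q$ gives $\|\mathcal P(\Psi_0^T\Psi_0\Xi)\|_F\le p^{1/2}\kappa$. Consequently,

$$
C^{-1}p\|\Xi\|_F^2\le\langle\mathcal P\Xi,\Psi_0^T\Psi_0\Xi\rangle+\langle\Xi-\mathcal P\Xi,\Psi_0^T\Psi_0\Xi\rangle\le Cp^{1/2}\kappa\|\Xi\|_F .
$$

It follows that $p^{1/2}\|\Xi\|_F\le C\kappa$. Hence $h_\Lambda$, $h_B$, and $h_A+h_A^T$ all have norm at most $C\kappa$. Finally, $\|h_A\|_F\le\|h_A+h_A^T\|_F$, because $h_A$ is triangular. ∎

For one subject, let $\mathcal O_1=\mathcal O\cap J$, $\mathcal O_2=\mathcal O\setminus J$, and $V=(I+\Psi_{0,\mathcal O}^T\Psi_{0,\mathcal O})^{-1}$. A set in a subscript selects rows. Define the linear map

$$
\zeta(h)=(\zeta_\gamma,\zeta_\psi,\zeta_\beta)(h)=\sum_{j\in\mathcal O_1}\epsilon_j\,(h_{\gamma_j},h_{\psi_j},h_{\beta_j}).
$$

Let $\mathcal E$ be the event that the pattern in (C4) occurs and that each of

$$
\begin{gathered}
|Y|,\quad|U|,\quad\max_j|\epsilon_j|,\quad|\beta_{0,\mathcal O_1}^T\epsilon_{\mathcal O_1}|,\quad|V^{1/2}\Psi_{0,\mathcal O_1}^T\epsilon_{\mathcal O_1}|,\\
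d^{-1/2}|\Psi_{0,\mathcal O_1}^T\epsilon_{\mathcal O_1}|,\quad p^{-1/2}|\Psi_{0,\mathcal O_2}^T\epsilon_{\mathcal O_2}|
\end{gathered}\tag{A.3}
$$

is at most $C\{\log(np)\}^{1/2}$. Lemma 1(b) applies to each coordinate of the last four quantities. For the one involving $V$, note that $\|\Psi_{0,\mathcal O_1}V^{1/2}\|_{\rm op}\le1$ and that the span of the relevant columns, restricted to $\bar{\mathcal O}$, is nonrandom. Hence $P(\mathcal E^c)\le(np)^{-4}$.

Lemma 1(b) also shows that $|\zeta(h)|$ has sub-Gaussian norm at most $C\|h_\circ\|$ for nonrandom $h$. On $\mathcal E$, we have $|\zeta(h)|\le C\{d\log(np)\}^{1/2}\|h_\circ\|$ for all $h$.

**Lemma 3.** *There is a constant $c_1\in(0,1)$ for which the following holds on $\mathcal E$. Let $\vartheta=\vartheta_0+\Delta$ with $\|\Delta\|_*\le c_1$, and let $Z=1+|\zeta(\Delta)|$. Then*

$$
|\nabla^2\ell(\vartheta)[g,h]|\le L_n\{|\zeta(g)|+Z\|g\|_\dagger\}\{|\zeta(h)|+Z\|h\|_*\}. \tag{A.4}
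$$

*If $Z\le2$, then also*

$$
|\nabla^3\ell(\vartheta)[g,h,h]|\le L_n\{|\zeta(g)|+\|g\|_\dagger\}\{|\zeta(h)|+\|h\|_*\}^2 . \tag{A.5}
$$

*For $g$ in the local block and distinct $j,k\notin J$,*

$$
|\ddot\ell_{j\circ}g|\le L_n\frac{d^{1/2}}p\{|\zeta(g)|+\|g\|\},\qquad
\|\ddot\ell_{jk}\|_{\rm op}\le\frac{L_n}p,\qquad
\|\ddot\ell_{jj}\|_{\rm op}\le L_n . \tag{A.6}
$$

*Proof. Step 1: a formula for $\ell$.* Call a coordinate of $U$ *active* if the zero pattern of $\Psi$ allows some feature in $\mathcal O_2$ to load on it. With $W$ containing the subject's true latent variables, put

$$
\tau=(\tau_1,\tau_2)=\frac1p\sum_{j\in\mathcal O_2}\omega_j\big(\psi_j(S_j-\Lambda_j^TW),\ \psi_j\psi_j^T\big),\qquad\delta=\tau_2^{-1}\tau_1 .
$$

These quantities vanish off the active coordinates, and the inverse is taken on the active coordinates. If there are none, $\delta=0$. The $j$th summand depends only on $\vartheta_j$. Its first three derivatives are bounded by $L_n$, and by $C$ in the case of $\tau_2$. By (C4) and (A.3), if $c_1$ is small, the active block of $\tau_2$ has eigenvalues in $[C^{-1},C]$, and $d^{1/2}|\tau_1|\le L_n$.

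Define

$$
\rho_j=S_j-\Lambda_j^TW-\psi_j^T\delta,\qquad\bar U=U+\delta-BX,\qquad\Phi=AA^T,\qquad\varphi=\Psi_{\mathcal O_1}V^{1/2}.
$$

In the likelihood integral, substitute $U+\delta+V^{1/2}z$ for the latent variable. The choice of $\delta$ gives $\sum_{j\in\mathcal O_2}\omega_j\rho_j\psi_j=0$. The Gaussian factors that involve $z$ therefore combine to $\exp(b^Tz-z^TPz/2)$, where

$$
\begin{aligned}
b&=\varphi^T(\omega_j\rho_j)_{j\in\mathcal O_1}-V^{1/2}\Phi^{-1}\bar U,\\
P&=\varphi^T\mathrm{diag}(\omega_{\mathcal O_1})\varphi+pV^{1/2}\tau_2V^{1/2}+V^{1/2}\Phi^{-1}V^{1/2}.
\end{aligned}
$$

Given $z$, the linear predictor is normal with mean $\mu+\chi^Tz$ and variance $\sum_{j\notin\mathcal O}\beta_j^2/\omega_j$, where

$$
\mu=\alpha^TX+\beta^T(\Lambda W+\Psi\delta)+\beta_{\mathcal O_1}^T\rho_{\mathcal O_1},\qquad
\chi=V^{1/2}\Psi^T\beta-\varphi^T\beta_{\mathcal O_1}.
$$

Integrating over $z$ gives, up to a term free of $\vartheta$,

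$$
\begin{aligned}
\ell={}&\tfrac12\sum_{j\in\mathcal O}(\log\omega_j-\omega_j\rho_j^2)-\log\det A-\tfrac12\bar U^T\Phi^{-1}\bar U\\
&+\tfrac12b^TP^{-1}b-\tfrac12\log\det P+u(Y;m,v,\xi),
\end{aligned}\tag{A.7}
$$

with $m=\mu+\chi^TP^{-1}b$ and $v=\chi^TP^{-1}\chi+\sum_{j\notin\mathcal O}\beta_j^2/\omega_j$.

*Step 2: the size of each term.* Treat $y=(\vartheta_\circ,d^{1/2}\tau)$ and $\zeta=\zeta(\Delta)$ as separate arguments. Call a function of $y$ *tame* if it and its first three derivatives are bounded by $L_n$ at every point $y$ arising from $\|\Delta\|_*\le c_1$. Values are measured in the Euclidean or Frobenius norm, whatever their dimension. Sums, matrix products, and entrywise products of tame functions are tame.

The following functions are tame:

- $\tau_2$, $\tau_2^{-1}$, and $d^{1/2}\delta$, by Step 1;
- $\Phi^{-1}$, $\log\det A$, $\bar U$, $(\Lambda-\Lambda_0)_J$, and $\tilde\omega=(\omega_j-1)_{j\in\mathcal O_1}$;
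- $(\epsilon_j\tilde\omega_j)_{j\in\mathcal O_1}$ and $\sum_{j\in\mathcal O_1}(\log\omega_j-\tilde\omega_j)$;
- $\beta$, $\Psi^T\beta$, and $\alpha^TX+\beta^T\Lambda W$, by (C1), (A.2), and $\mathcal T\subset J$;
- $\varphi$, since $\|\Psi_{0,\mathcal O_1}V^{1/2}\|_F\le r^{1/2}$;
- $x=(\Lambda-\Lambda_0)_{\mathcal O_1}W+\Psi_{\mathcal O_1}\delta$, since $\|\Psi_{0,\mathcal O_1}\|_F\le Cd^{1/2}$.

If $\Pi$ projects onto the active coordinates, then $V^{-1}\succeq C^{-1}p\Pi$, so $\|p^{1/2}V^{1/2}\Pi\|_{\rm op}\le C$. Hence $P$ is tame. We have $P=I$ at $\vartheta_0$, and $P$ involves no data other than $\mathcal O$, so $\|P-I\|_{\rm op}\le C\|\Delta\|_*$. For small $c_1$, the functions $P^{-1}$, $\log\det P$, $\chi$, and $v$ are therefore tame, and $0\le v\le C$.

Now substitute $\rho_{\mathcal O_1}=\epsilon_{\mathcal O_1}-x$ and $\omega_j=1+\tilde\omega_j$ into (A.7). The sum $\sum_{j\in\mathcal O_1}\omega_j\epsilon_j^2$ is affine in $\vartheta$. The only other terms in which $\epsilon_j$ is not multiplied by $\tilde\omega_j$ are

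$$
\begin{aligned}
\epsilon_{\mathcal O_1}^Tx&=\zeta_\gamma^TX+\zeta_\psi^T(U+\delta)+(d^{-1/2}\Psi_{0,\mathcal O_1}^T\epsilon_{\mathcal O_1})^T(d^{1/2}\delta),\\
\varphi^T\epsilon_{\mathcal O_1}&=V^{1/2}\zeta_\psi+V^{1/2}\Psi_{0,\mathcal O_1}^T\epsilon_{\mathcal O_1},\\
\beta_{\mathcal O_1}^T\epsilon_{\mathcal O_1}&=\zeta_\beta+\beta_{0,\mathcal O_1}^T\epsilon_{\mathcal O_1}.
\end{aligned}
$$

By (A.3), each is affine in $\zeta$ with tame coefficients. The same is then true of $b$ and $m$. Expanding the sum over $\mathcal O_2$ in (A.7), we obtain

$$
\begin{aligned}
\ell={}&\text{affine}+\tfrac12\sum_{j\in\mathcal O_2}\{\log\omega_j-\omega_j(S_j-\Lambda_j^TW)^2\}+\tfrac p2\,\tau_1^T\tau_2^{-1}\tau_1+G(y,\zeta),\\
G={}&G_0+G_1^T\zeta+\zeta^TG_2\zeta+u(Y;m_0+m_1^T\zeta,v,\xi),
\end{aligned}\tag{A.8}
$$

where $G_0$, $G_1$, $G_2$, $m_0$, and $m_1$ are tame.

*Step 3: the chain rule.* Freeze $Z$ at the point under consideration, and regard $G$ as a function of $\Upsilon=(\vartheta_\circ,d^{1/2}\tau,\zeta/Z)$. In these variables, $m/Z$ and its first three derivatives are bounded by $L_n$. By (C2), each first or second derivative of $u$ with respect to $(m/Z,v,\xi)$ is bounded by $L_nZ^2$. Thus the first two derivatives of $G$ are bounded by $L_nZ^2$. If $Z\le2$, its first three derivatives are bounded by $L_n$.

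For $k=1,2,3$,

$$
|\nabla^k\tau[g,h,\dots,h]|\le L_n\,p^{-1}\sum_{j\notin J}|g_j|\,\Big(\max_{j\notin J}|h_j|\Big)^{k-1}. \tag{A.9}
$$

Since $d^{1/2}/p\le d^{-1/2}$, it follows that

$$
|\nabla\Upsilon[g]|\le L_n\{\|g\|_\dagger+|\zeta(g)|/Z\},\qquad|\nabla\Upsilon[h]|\le L_n\{\|h\|_*+|\zeta(h)|/Z\}.
$$

For $k=2,3$, it also follows that $|\nabla^k\Upsilon[g,h,\dots,h]|\le L_n\|g\|_\dagger\|h\|_*^{k-1}$ and $|\nabla^2\Upsilon[h,h]|\le L_n\|h\|_*^2$. The chain rule now gives (A.4) and (A.5) for $G$.

For $k=2,3$, the $k$th derivatives of the two middle terms in (A.8) are bounded by $p$ times the right side of (A.9). They are therefore at most $L_n\|g\|_\dagger\|h\|_*^{k-1}$. This proves (A.4) and (A.5).

Finally, $\partial\tau/\partial\vartheta_j$ is bounded by $L_n/p$, and the mixed second derivatives of $\Upsilon$ between different blocks vanish. Differentiating (A.8) at $\vartheta_0$ gives (A.6), because $p\cdot p^{-2}+d\,p^{-2}\le2/p$. ∎

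**Lemma 4.** *(a) For distinct $j,k\notin J$, we have $\|\mathcal I_{j\circ}\|_{\rm op}\le L_nd^{1/2}/p$ and $\|\mathcal I_{jk}\|_{\rm op}\le L_n/p$. The same bounds hold for $\mathcal M$.*

*(b) With probability at least $1-(np)^{-2}$, simultaneously for all $\|\Delta\|_*\le c_1$,*

$$
\|\mathbb P_n\nabla\ell(\vartheta_0+\Delta)-\mathbb P_n\dot\ell+\mathcal I\Delta\|_*\le L_n\|\Delta\|_*\{\|\Delta\|_*+(d/n)^{1/2}\}.
$$

*Proof.* (a) Lemma 1(a) and the Cauchy–Schwarz inequality give

$$
\|\mathrm E(\ddot\ell\,1_{\mathcal E})+\mathcal I\|_{\rm op}\le C(np)^{-2}. \tag{A.10}
$$

Taking expectations in (A.6) proves the bounds for $\mathcal I$. Those for $\mathcal Q$ follow from $|\psi_{0j}|\le C$ and $|J|\le Cd$.

(b) The event $\mathcal E$ holds for all $n$ subjects with probability at least $1-(np)^{-3}$. We first control the Hessian at $\vartheta_0$. By (A.4), the local block $T$ of $\ddot\ell\,1_{\mathcal E}$ satisfies $|Th|\le L_nd^{1/2}\{|\zeta(h)|+\|h\|\}$. Hence $\|T\|_{\rm op}\le L_nd$ and $\|\mathrm ET^2\|_{\rm op}\le L_nd$. By (A.6), the blocks $(j,\circ)$, $(j,k)$, and $(j,j)$ have norms at most $L_nd/p$, $L_n/p$, and $L_n$.

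Apply the matrix Bernstein inequality to every block, with $t=C\log(np)$, and use (A.10). With probability at least $1-(np)^{-3}$, the four kinds of blocks of $\mathbb P_n(\ddot\ell\,1_{\mathcal E})+\mathcal I$ have norms at most

$$
L_n(d/n)^{1/2},\qquad\frac{L_nd}{p\,n^{1/2}},\qquad\frac{L_n}{p\,n^{1/2}},\qquad\frac{L_n}{n^{1/2}},
$$

respectively. Summing over the blocks gives

$$
\|(\mathbb P_n\ddot\ell+\mathcal I)\Delta\|_*\le L_n(d/n)^{1/2}\|\Delta\|_* . \tag{A.11}
$$

Next, let $t_0=C\{\log(np)\}^{1/2}$ with $C$ large. For fixed $h$ with $\|h_\circ\|\le1$, sub-Gaussianity gives $\mathrm E\exp\{C^{-1}(|\zeta(h)|-t_0)_+^2\}\le1+1/n$. The unit ball of the local block has an $(np)^{-1}$-net with at most $\exp\{Cd\log(np)\}$ points. On $\mathcal E$, passing to the nearest net point changes $\zeta(h)$ by at most one. By Markov's inequality and a union bound, with failure probability at most $(np)^{-3}$,

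$$
\sup_{\|h_\circ\|\le1}\sum_{i=1}^n(|\zeta_i(h)|-t_0-1)_+^2\le Cd\log(np). \tag{A.12}
$$

Fix $g$ with $\|g\|_\dagger=1$, and let $\varrho=\|\Delta\|_*$. Put $x_i=|\zeta_i(g)|+1$, $y_i=|\zeta_i(\Delta)|+\varrho$, and

$$
R_i=\nabla\ell_i(\vartheta_0+\Delta)[g]-\dot\ell_i[g]-\ddot\ell_i[g,\Delta].
$$

If $|\zeta_i(\Delta)|\le1$, then $y_i\le2$, and (A.5) gives $|R_i|\le L_nx_iy_i^2$. Otherwise, (A.4) along the segment from $\vartheta_0$ to $\vartheta_0+\Delta$ gives $|R_i|\le L_n(x_i+y_i)y_i$. In both cases,

$$
|R_i|\le L_n\{y_i^2+x_iy_i\min(y_i,1)\}.
$$

Let $t_1=t_0+2$. By (A.12), $x_i\le t_1+x_i'$ and $y_i\le\varrho(t_1+y_i')$, for nonnegative numbers that satisfy $\sum_i(x_i'^2+y_i'^2)\le L_nd$. Considering the cases $y_i'\le t_1$ and $y_i'>t_1$ separately gives $y_i\min(y_i,1)\le4t_1^2\varrho^2+2\varrho y_i'$. Therefore

$$
|R_i|\le L_n(y_i^2+\varrho^2x_i'+\varrho\,x_i'y_i').
$$

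Since $d\le n$, the Cauchy–Schwarz inequality yields $n^{-1}\sum_i|R_i|\le L_n(\varrho^2+\varrho\,d/n)$. Take the supremum over $g$ and add (A.11). ∎

**Lemma 5.** *Let $D$ act as a nonnegative scalar on the local block and on each block $j\notin J$, where the scalars may differ. Then $\|(\mathcal M+D)^{-1}x\|_*\le L_n\|x\|_*$, uniformly in $D$.*

*Proof.* Let $h=(\mathcal M+D)^{-1}x$. By Lemma 2, $\|h\|\le C\|x\|\le C(p/d)^{1/2}\|x\|_*$, and every diagonal block of $\mathcal M+D$ has a bounded inverse. The $j$th block equation and Lemma 4(a) give

$$
|h_j|\le C|x_j|+L_np^{-1/2}\|h\|\le L_nd^{-1/2}\|x\|_* .
$$

The local block equation then gives

$$
\|h_\circ\|\le C\|x_\circ\|+L_nd^{1/2}p^{-1}\sum_{j\notin J}|h_j|\le L_n\|x\|_* . \qquad∎
$$

### A.3 Proof of Theorem 1

*Step 1: an expansion of the oracle estimator.* Take $\mathcal T=\mathcal S$. Let $L_n^*\to\infty$ be a common bound, of the form $L_n$, for the factors in Lemmas 4(b) and 5. Set $\varrho_n=(2L_n^*)^{-2}$. Let $\hat\vartheta=\vartheta_0+\hat\Delta$ maximize

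$$
F(\vartheta)=\mathbb P_n\ell(\vartheta)-\tfrac12\mathcal Q[\Delta,\Delta]-\lambda_n\sum_{j\in\mathcal S}w_j|\beta_j|,\qquad\Delta=\vartheta-\vartheta_0,
$$

over the compact set $\{\|\Delta\|_*\le\varrho_n\}$. This set is a product of Euclidean balls, so its normal vectors at $\hat\Delta$ have the form $D\hat\Delta$, with $D$ as in Lemma 5. The first-order condition is

$$
(\mathcal M+D)\hat\Delta=\mathbb P_n\dot\ell-\pi+R .
$$

Here $R$ is the remainder in Lemma 4(b), and $\pi$ is a subgradient of the lasso term. By (A.2), $\pi$ belongs to the local block and $\|\pi\|\le C\pi_n$.

By Lemma 1(a), Bernstein's inequality for each coordinate, and (C6), we have $\|\mathbb P_n\dot\ell-\pi\|_*\le L_n(d/n)^{1/2}$ with probability tending to one. By (C5), $(d/n)^{1/2}\le\varrho_n$. Lemmas 4(b) and 5 therefore give

$$
\|\hat\Delta\|_*\le L_n(d/n)^{1/2}+\tfrac12\|\hat\Delta\|_* .
$$

By (C5) again, $\|\hat\Delta\|_*\le L_n(d/n)^{1/2}<\varrho_n$. Thus $\hat\vartheta$ is an interior point and $D=0$. With probability tending to one,

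$$
\hat\Delta=\mathcal M^{-1}\mathbb P_n\dot\ell-\mathcal M^{-1}\pi+R',\qquad\|R'\|_*\le L_nd/n\le e_n . \tag{A.13}
$$

Define $\hat\theta$ from $\hat\vartheta$ by (A.1), with $\hat\beta_{\mathcal N}=0$. Part 4 holds by construction. It remains to show that $\hat\theta$ is a local maximizer and has the other stated properties.

*Step 2: local maximality when $\beta_{\mathcal N}=0$.* For $\|\Delta\|_*\le\varrho_n$, we have $\|\Psi-\Psi_0\|_F=o(p^{1/2})$. Hence $\langle\Xi,\Psi_0^T\Psi\Xi\rangle\ge C^{-1}p\|\Xi\|_F^2$, and the equation

$$
\mathcal P\{\Psi_0^T(\Lambda+\Psi\Xi-\Lambda_0)\}=0
$$

has a unique solution $\Xi(\vartheta)\in\mathcal G$, which is continuous in $\vartheta$. The transformation by $t\,\Xi(\vartheta)$ multiplies $\mathcal Q[\Delta,\Delta]$ by $(1-t)^2$ and leaves the other terms of $F$ unchanged. Since $\hat\vartheta$ is an interior maximizer, $\mathcal Q[\hat\Delta,\hat\Delta]=0$, and so $\Xi(\hat\vartheta)=0$.

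Let $\theta'$ be an original parameter near $\hat\theta$, with $\beta'_{\mathcal N}=0$. Represent it in the expanded model by $(B,A)=(\hat B,\hat A)$, $\Psi=\Psi'\hat\Theta^{-1}\hat A^{-1}$, and $\Gamma=\Gamma'-\Psi\hat B$. This gives a point $\vartheta$ near $\hat\vartheta$. Transforming by $\Xi(\vartheta)$ gives a point $\vartheta'$, still near $\hat\vartheta$, at which the $\mathcal Q$ term vanishes. Therefore

$$
p\ell_n(\theta')=nF(\vartheta')\le nF(\hat\vartheta)=p\ell_n(\hat\theta).
$$

*Step 3: local maximality in the full model.* For $k\in\mathcal N$, let $g^{(k)}$ be the coordinate direction of $\beta_k$. Then $\|g^{(k)}\|^2=\mathrm ES_k^2\le C$. Apply Lemma 4 with $\mathcal T=\mathcal S\cup\{k\}$. This change of $\mathcal T$ at most doubles the norm $\|\cdot\|_*$ of $\hat\Delta$ and $R'$. A union bound over $k$ gives, with probability tending to one,

$$
\max_{k\in\mathcal N}\big|\mathbb P_n\nabla\ell(\hat\vartheta)[g^{(k)}]-\mathbb P_n\dot\ell[g^{(k)}]+\mathcal I[g^{(k)},\hat\Delta]\big|\le L_nd/n .
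$$

We now substitute (A.13). Let $h^{(k)}$ be the result of applying $\mathcal M^{-1}$ to the functional $\mathcal I[g^{(k)},\cdot\,]$, in the model with $\mathcal T=\mathcal S$. This direction is nonrandom, and $\|h^{(k)}\|\le C$. Lemmas 2 and 4(a) give

$$
|\mathcal I[g^{(k)},\mathcal M^{-1}\pi]|\le C\pi_n,\qquad|\mathcal I[g^{(k)},R']|\le L_n\|R'\|_* .
$$

By Lemma 1(a) and Bernstein's inequality,

$$
\begin{aligned}
\max_{k\in\mathcal N}\Big|n^{-1}\frac{\partial\ell_n}{\partial\beta_k}(\hat\theta)\Big|
&\le\max_{k\in\mathcal N}|\mathbb P_n\dot\ell[g^{(k)}-h^{(k)}]|+C\pi_n+e_n\\
&=O_p\{(\log p/n)^{1/2}+\pi_n+e_n\}.
\end{aligned}
$$

By (C6), $|\partial\ell_n/\partial\beta_k|<n\lambda_nw_k$ at $\hat\theta$ for all $k\in\mathcal N$, with probability tending to one. These strict inequalities persist on a neighborhood of $\hat\theta$. On that neighborhood, setting $\beta_{\mathcal N}$ to zero does not decrease $p\ell_n$. Together with Step 2, this shows that $\hat\theta$ is a local maximizer.

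*Step 4: the rates.* By Lemmas 1(a) and 2, each coordinate of $\mathcal M^{-1}\mathbb P_n\dot\ell$ is an average of centered variables with bounded sub-exponential norm. The same holds for its $\beta_j$-component, by (A.2). In addition, $\|\mathcal M^{-1}\pi\|\le C\pi_n$. Hence (A.13) gives the following bounds.

- Any nonrandom set of $N$ local coordinates of $\hat\Delta$ has norm $O_p\{(N/n)^{1/2}+\pi_n+e_n\}$. Together with (A.2), this proves part 1.
- The errors in $(\beta_j,\Lambda_j,\omega_j)$ are $O_p\{(\log p/n)^{1/2}+\pi_n+e_n\}$, uniformly in $j$.
- We have $\|\hat\Delta\|=O_p\{(p/n)^{1/2}\}$, because $\|R'\|\le(2p/d)^{1/2}L_nd/n=o\{(p/n)^{1/2}\}$ and $\pi_n=O_p\{(d/n)^{1/2}\}$.

The matrices $\hat B$ and $\hat A\hat\Theta-I$ are Lipschitz functions of a bounded number of coordinates, and they vanish at $\vartheta_0$. They are therefore $O_p(n^{-1/2}+\pi_n+e_n)$. By (A.1), the errors in the original parameters $\Gamma$ and $\Psi$ are

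$$
\hat\Delta_\Gamma+\hat\Delta_\Psi\hat B+\Psi_0\hat B\qquad\text{and}\qquad\hat\Delta_\Psi\hat A\hat\Theta+\Psi_0(\hat A\hat\Theta-I).
$$

Parts 2 and 3 follow from $(I-H)\Psi_0=0$, $\|\Psi_0\|_F\le Cp^{1/2}$, and $|\psi_{0j}|\le C$.

*Step 5: normality and efficiency.* Let $h$ satisfy $\mathcal M[h,g]=c_n^Tg_\nu$ for all $g$. The functional $g\mapsto c_n^Tg_\nu$ involves only the local block, and its norm is at most $C\|h\|$. By (A.13),

$$
c_n^T(\hat\nu-\nu_0)=\mathbb P_n\dot\ell[h]+O_p\{\|h\|(\pi_n+e_n)\}. \tag{A.14}
$$

Put $\Xi=\mathcal P(\Psi_0^Th_\Lambda)$. Let $g$ be the derivative, at $t=0$, of the transformation of $\vartheta_0$ by $t\Xi$. Then $\dot\ell[g]=0$, $g_\nu=0$, and $g_\Lambda=\Psi_0\Xi$. Thus

$$
0=\mathcal M[h,g]=p^{-1}\langle\Xi,\Psi_0^T\Psi_0\Xi\rangle,
$$

which forces $\Xi=0$. Therefore $\mathcal Qh=0$, and $\mathcal I[h,g]=c_n^Tg_\nu$ for all $g$. By the Cauchy–Schwarz inequality,

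$$
\mathrm E\,\dot\ell[h]^2=\sup\{(c_n^Tg_\nu)^2:\ \mathrm E\,\dot\ell[g]^2\le1\}.
$$

The original model is a submodel of the expanded one, and (A.1) maps the expanded model smoothly back to it while preserving $\nu$ and the likelihood. The supremum is thus the same in both models and equals $\mathcal V_n(c_n)$.

By Lemma 2, $\mathcal V_n(c_n)=\mathcal M[h,h]\ge C^{-1}\|h\|^2$. By Lemma 1(a), $\mathrm E|\dot\ell[h]|^3\le C\|h\|^3$. Lyapunov's theorem and (A.14) prove part 5. ∎

### A.4 Proofs of the remaining results

*Proof of Corollary 1.* Apply Theorem 1 with $w_j=0$ on $\mathcal S$ and $w_j=1/2$ on $\mathcal N$. Then $\pi_n=0$ and (C6) holds. By part 3, $\min_{j\in\mathcal S}|\hat\beta_j|/\lambda_n\to\infty$ in probability.

Both folded-concave penalties are constant beyond a fixed multiple of $\lambda_n$, and are at least $\lambda_n|\beta_j|/2$ near zero. Near $\hat\theta$, the new objective is therefore at most $p\ell_n$ minus a constant, with equality at $\hat\theta$. Hence $\hat\theta$ is a local maximizer of the new objective as well. ∎

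*Proof of Proposition 1.* The law under $\theta_1$ is obtained by keeping $\Psi_0$ and changing the variance of $U$ to $(1+n^{-1/2})^2I$. By the data-processing inequality, the Kullback–Leibler divergence between the two laws of the sample is at most a constant $C$. The two error probabilities of any test then sum to at least $e^{-C}/2$ (Tsybakov, 2009, Lemma 2.6).

On the other hand, $\|H\Sigma_0^{-1/2}(\Psi_1-\Psi_0)\|_F\ge C^{-1}(p/n)^{1/2}$. Apply the testing bound to the test that selects the value nearer to $\tilde\Psi$. ∎

*Proof of Theorem 2.* Conditions (C1)–(C4) hold with $\mathcal F$ equal to the last $10n$ features. Suppose that a local maximizer with the stated properties exists. At $\beta=0$ the likelihood factorizes, so $(\psi,\Sigma)$ locally maximizes the likelihood of the features.

Let $k_i$ and $v_i$ be the conditional mean and variance of $U_i$ given the observed features, computed at this maximizer. Let $T$ be the $n\times10n$ matrix with entries $S_{ij}/\sigma_j$, for $j>n$, and let $b=(\psi_j/\sigma_j)_{j>n}$. Subscripts $(1)$ and $(2)$ select the complete and the incomplete subjects.

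Rescaling $\psi$ is equivalent to rescaling $U$, so stationarity in that direction gives $\sum_i(k_i^2+v_i)=n$. Stationarity in $b$ then gives $b=T^Tk/n$. By Louis's identity, the second derivative with respect to $b$ in a unit direction $g\perp b$ equals

$$
-n+\sum_iv_i(T_i^Tg)^2,
$$

and it must be nonpositive. For incomplete subjects, $v_i=(1+|b|^2)^{-1}$. By the Courant–Fischer theorem, the second largest eigenvalue $\mu_2$ of $T_{(2)}^TT_{(2)}$ therefore satisfies

$$
\mu_2/n\le1+|T^Tk|^2/n^2 . \tag{A.15}
$$

The error terms below are uniform over all parameters within $\varepsilon_n$ of the truth. Let $Z$ be the standard Gaussian matrix $(\epsilon_{ij})_{j>n}$. Then $\|T-Z\|_{\rm op}=o_p(n^{1/2})$.

For a standard Gaussian matrix with dimensions asymptotic to $c_2n$ and $c_3n$, the two largest squared singular values, divided by $n$, converge in probability to $(c_2^{1/2}+c_3^{1/2})^2$ (Marchenko and Pastur, 1967; Geman, 1980). For $Z_{(2)}$, this limit is

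$$
\mu=(10^{1/2}+5^{-1/2})^2=10.2+2\sqrt2 .
$$

For a complete subject, $k_i=\psi^T\Sigma^{-1}S_i/(1+\psi^T\Sigma^{-1}\psi)$. Both $\psi^T\Sigma^{-1}\psi$ and $\psi^T\Sigma^{-1}\psi_0$ equal $n+o(n)$, and the full noise matrix has operator norm $O_p(n^{1/2})$. Hence $|k_{(1)}-U_{(1)}|=o_p(n^{1/2})$. Since $|k|^2\le n$, it follows that $|k_{(2)}|^2\le n/5+o_p(n)$.

Put $y=Z_{(1)}^TU_{(1)}$. By independence and the law of large numbers, $|y|^2/n^2\to8$ and $|Z_{(2)}y|^2/n^3\to8/5$ in probability. Therefore

$$
\frac{|T^Tk|^2}{n^2}=\frac{|y+Z_{(2)}^Tk_{(2)}|^2}{n^2}+o_p(1)\le8+\frac{4\sqrt2}5+\frac\mu5+o_p(1).
$$

Inequality (A.15) now requires $4\mu/5\le9+4\sqrt2/5+o_p(1)$. The left side exceeds $10.4$, whereas the constant on the right is below $10.2$. The assumed maximizer thus exists with probability tending to zero. ∎
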